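\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\setint}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Multistage Portfolio Optimization without a Numeraire:\\
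Bellman's Principle as a Curvature Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which numeraire-free criteria make multistage portfolio
optimization in finite conic market models obey Bellman's principle. A
criterion assigns to the law of a random portfolio the set of sure
portfolios to which it is weakly preferred. We assume that it is monotone,
risk averse and Archimedean. We assume neither convexity nor translation
invariance. We prove that a weak form of Bellman's recursion holds if and
only if the criterion can be scalarized exactly by concave expected
utilities, and we deduce strong duality for the portfolio problem.

We then classify the regular criteria, for which sure portfolios are ordered
by a pointed cone, small fair risks are negligible, and monotonicity is
strict. Those that obey Bellman's principle correspond bijectively to the
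families of utilities, indexed by their gradient at any one point, that have
nonnegative cross-curvature, a condition from the regularity theory of
optimal transport. The curvature vanishes exactly when the criterion is
vector-valued. For the positive orthant, this is component-wise expected
utility.
\end{abstract}

\section{Introduction}

Multistage portfolio optimization rests on two methods, dynamic programming
and convex duality. For a single currency, the scope of both is explained by
the theorem of Kolmogorov, Nagumo and de Finetti \cite[Theorem 215]{HLP}. A
strictly monotone certainty equivalent that can be computed one stage at a
time has the form $u^{-1}(\E u(X))$. The investor therefore maximizes
expected utility, and duality applies when $u$ is concave.

In the conic market model of Kabanov \cite{K99,Sch04}, a portfolio is a
vector of $d$ physical holdings, and converting it to a single currency is
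costly. Hamel and Wang \cite{HW} and Bassett and L\^e \cite{BL} avoid this
conversion. They give each asset its own utility and compare the vectors
$(\E u_i(X_i))_{i\le d}$. Using set optimization, they prove strong duality
for one period and for several periods, respectively. The component-wise
form is an assumption in these papers, and it is a restrictive one, since it
ignores all dependence between the assets. It is natural to ask what
preferences a numeraire-free multistage theory can accommodate, and what
distinguishes the component-wise ones.

To pose the question without assuming a utility function, we describe the
investor by the set $C(X)\subseteq\R^d$ of sure portfolios to which $X$ is
weakly preferred. Bellman's principle says that $C(X)$ can be computed
backward along the event tree, by replacing each continuation with a point
of its own set. This is the recursion of L\"ohne and Rudloff \cite{LR} for
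superhedging sets, and of Feinstein and Rudloff \cite{FR13,FR15} for
set-valued risk measures. We work on finite probability spaces and assume
that $C$ is law invariant, monotone, risk averse and Archimedean. Our
results are the following.

\begin{enumerate}
\item A weak form of the recursion holds if and only if every problem with
a convex set of feasible laws can be scalarized exactly by concave expected
utilities (Theorem \ref{thm:scal}). Strong duality for the portfolio problem
follows for all such criteria (Theorem \ref{thm:dual}).

\item Under three regularity conditions, the criteria that satisfy the
recursion are in bijection with the $d$-parameter families of utilities of
Definition \ref{def:field} that have nonnegative cross-curvature (Theorem
\ref{thm:main}). This is our main result.

\item Among these criteria, the vector-valued ones are those of zero
curvature. For the positive orthant they are the component-wise criteria of
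\cite{BL}, without the strict concavity and Inada conditions imposed there.
For an indecomposable polyhedral ordering cone with $d\ge2$, only the
risk-neutral criterion is vector-valued (Corollary \ref{cor:flat}).
\end{enumerate}

Earlier classifications treat criteria with real or vector values. Kupper
and Schachermayer \cite{KS} show that law invariant, time consistent,
relevant monetary risk measures are entropic. Real-valued criteria for
random vectors are characterized in \cite{HMS} under a consistency axiom and
in \cite{Wh} under additivity. Ararat and Feinstein \cite{AF} prove that
convex, lower semicontinuous vector-valued risk measures act component by
component. Corollary \ref{cor:flat}(b) reaches a similar conclusion from
different hypotheses. The sets $C(X)$ appear in the work of Rudloff and Ulus
\cite{RU}, who take a family of utilities as given. Dubra, Maccheroni and Ok
\cite{DMO} derive such a family from independence and continuity axioms, but
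every family satisfies those axioms. Set-valued Bellman equations in the
space of objectives, as in \cite{FKNR}, likewise do not restrict the family.
Our recursion takes place in the space of portfolios, and it does restrict
the family (Example \ref{ex:fail}).

Cross-curvature is the tensor introduced by Ma, Trudinger and Wang
\cite{MTW} to study the regularity of optimal transport maps. Its
nonnegativity in all directions was studied by Kim and McCann \cite{KM}.
Figalli, Kim and McCann \cite{FKM} showed that this condition governs the
convexity of multidimensional screening, and L\'eger, Todeschi and Vialard
\cite{LTV} gave it a derivative-free form. We know of no earlier link
between this condition and Bellman's principle.

Section 2 introduces the market and the criteria, and Section 3 formulates
the portfolio problem. Section 4 proves the scalarization theorem and
Section 5 the classification. Section 6 derives the dual of the portfolio
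problem. We end with examples.

\section{Preliminaries}

\subsection{Conic Market Model}

All probability spaces are finite, and every point has positive probability.
We write $\one=(1,\dots,1)\in\R^d$, and $x\le y$ refers to the
component-wise order. The positive polar of a cone $K$ is
$K^+=\{z:\ip{z}{k}\ge0\text{ for all }k\in K\}$.

A \emph{market} consists of a filtration $(\cF_t)_{t=0}^T$, with $\cF_0$
trivial and $\cF_T=2^\Omega$, and an adapted process $(K_t)_{t=0}^T$ of
polyhedral convex cones containing $\R^d_+$. This includes the solvency
cones of a bid-ask process, which are generated by the vectors $e^i$ and
$\pi_t^{ij}e^i-e^j$. As in \cite{LR}, we also allow $K_t=\R^d_+$, meaning
that no exchange is possible at time $t$. Let $L(\cF_t;K_t)$ be the set of
$\cF_t$-measurable random vectors with values in $K_t$. The positions
attainable from the zero portfolio form the cone
$$A_T=-L(\cF_0;K_0)-\dots-L(\cF_T;K_T).$$
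We denote by $\cZ$ the set of martingales $Z$ with $Z_t\in K_t^+$ for all
$t$. Its nowhere vanishing members are the consistent pricing processes.
Testing against each summand of $A_T$ shows that a martingale $Z$ satisfies
\begin{equation}\label{eq:polar}
Z\in\cZ\iff \E\ip{Z_T}{X}\le0\text{ for all }X\in A_T .
\end{equation}

\subsection{Set-Valued Criteria}

Let $\cP(S)$ be the set of finitely supported probability measures on
$S\subseteq\R^d$, and let $\cP=\cP(\R^d)$. For $\mu\in\cP$ we write
$\bar\mu$ for the mean and $\mu(u)$ for $\int u\,d\mu$. If $C$ is defined on
$\cP$ and $X$ has law $\mu$, we write $C(X)$ for $C(\mu)$. Similarly,
$C(X\mid B)$ refers to the conditional law of $X$ given an event $B$.

\begin{definition}\label{def:crit}
A \emph{criterion} is a map $C$ from $\cP$ to the closed subsets of $\R^d$
with the following properties.
\begin{enumerate}
\item[(C1)] \emph{Monotonicity.} We have $x\in C(\delta_x)$ and
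$C(\mu)-\R^d_+=C(\mu)$. If $X\le X'$, then $C(X)\subseteq C(X')$.
\item[(C2)] \emph{Risk aversion.} We have
$C(\mu)\subseteq C(\delta_{\bar\mu})$.
\item[(C3)] \emph{Archimedean property.} For all $x,y\in\R^d$ and $\eta>0$
there is $p\in(0,1)$ with $x-\eta\one\in C((1-p)\delta_x+p\delta_y)$.
\end{enumerate}
\end{definition}

The sets $C(\mu)$ are nonempty by (C1), but they need not be convex.
Property (C3) corresponds to the assumption in \cite{BL} that utility is
finite everywhere. It excludes worst-case criteria. In our notation, the
preferences of \cite{BL} are
\begin{equation}\label{eq:BL}
C(X)=\{c: u_i(c_i)\le\E u_i(X_i)\text{ for }1\le i\le d\}.
\end{equation}

In what follows, $\sum_kp_k\mu_k$ always denotes a finite mixture with
positive weights.

\begin{definition}
A criterion is \emph{recursive} if every mixture satisfies
\begin{equation}\label{eq:rec}
C\Big(\sum_kp_k\mu_k\Big)
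=\bigcup\Big\{C\Big(\sum_kp_k\delta_{y_k}\Big):y_k\in C(\mu_k)\Big\}.
\end{equation}
It is \emph{weakly recursive} if every mixture satisfies
\begin{equation}\label{eq:wrec}
C\Big(\sum_kp_k\mu_k\Big)
=\cl\bigcup\Big\{C\Big(\sum_kp_k\nu_k\Big):\nu_k\in\cP(C(\mu_k))\Big\}.
\end{equation}
\end{definition}

The weak form allows randomized choices and limits, much as the lattice
operations of set optimization allow closed convex hulls. A recursive
criterion is weakly recursive. Indeed, if
$\nu_k=\sum_jq_{kj}\delta_{y_{kj}}$, then \eqref{eq:rec} for the mixture
$\sum_{k,j}p_kq_{kj}\mu_k$ gives
$C(\sum_kp_k\nu_k)\subseteq C(\sum_kp_k\mu_k)$. The other inclusion is
immediate.

Two consequences of \eqref{eq:wrec} will be used repeatedly:
\begin{gather*}
x\in C(\mu)\implies C(\delta_x)\subseteq C(\mu),\\
C(\mu_k)\subseteq C(\mu_k')\text{ for all }k\implies
C\Big(\sum_kp_k\mu_k\Big)\subseteq C\Big(\sum_kp_k\mu'_k\Big).
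\end{gather*}
We refer to them together as \emph{substitution}.

\begin{definition}
For $u:\R^d\to\R$ put $\hat u(\mu)=\sup_{c\in C(\mu)}u(c)$. We call $u$
\emph{compatible} if $\hat u(\mu)\le\mu(u)$ for all $\mu\in\cP$, and an
\emph{exact utility} if $\hat u(\mu)=\mu(u)$ for all $\mu\in\cP$. The set of
exact utilities is denoted by $\cU$.
\end{definition}

The compatible functions form a convex cone containing the constants. By
(C1), they are nondecreasing and satisfy $\hat u(\delta_x)=u(x)$. By (C2),
an exact utility satisfies $\mu(u)=\hat u(\mu)\le u(\bar\mu)$. Hence it is
concave and continuous.

\section{Problem Formulation}

Fix a criterion $C$, a market, an initial portfolio $x_0$, and a random
endowment $\Xi$ received at time $T$. The portfolio problem is to find the
set
\begin{equation}\label{prob:P}\tag{P}
V=\bigcup\{C(X):X\in x_0+\Xi+A_T\}.
\end{equation}
It consists of the sure portfolios that the investor can match or improve on
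by trading, and it is expressed entirely in physical units.

For an atom $B$ of $\cF_t$ and a portfolio $x$ held before trading at time
$t$, the corresponding set is
$$V_t(x,B)=\bigcup\Big\{C\Big(x+\Xi-\sum_{s=t}^T\xi_s\Bigm| B\Big):
\xi_s\in L(\cF_s;K_s)\Big\}.$$
Thus $V=V_0(x_0,\Omega)$. For $t<T$, let $B_1,\dots,B_n$ be the atoms of
$\cF_{t+1}$ contained in $B$, and put $p_k=\mathbb P[B_k\mid B]$.
\emph{Bellman's equation} is
\begin{equation}\label{eq:bell}
V_t(x,B)=\bigcup\Big\{C\Big(\sum_kp_k\delta_{y_k}\Big):
x'\in x-K_t(B),\ y_k\in V_{t+1}(x',B_k)\Big\}.
\end{equation}

\begin{proposition}\label{prop:bell}
A criterion satisfies \eqref{eq:bell} for all markets and all random
endowments if and only if it is recursive.
\end{proposition}

\begin{proof}
Suppose that $C$ is recursive. Fix the trade at time $t$ and apply
\eqref{eq:rec} to the conditional laws on $B_1,\dots,B_n$. Later trades can
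be chosen separately on each $B_k$, so taking unions gives \eqref{eq:bell}.

Conversely, take $T=2$ and $K_t=\R^d_+$. Let $\cF_1$ have atoms $B_k$ of
probability $p_k$, and let $\Xi$ have conditional law $\mu_k$ on $B_k$. By
(C1), $V_t(x,B)=C(x+\Xi\mid B)$, and this set increases with $x$. So
\eqref{eq:bell} at $t=0$ and $x=0$ is \eqref{eq:rec}.
\end{proof}

\section{Duality for Recursive Criteria}

In set optimization, a closed convex set is recovered from its linear
scalarizations. We now show that the recursion produces a family of
nonlinear scalarizations which serves the same purpose.

\begin{theorem}\label{thm:scal}
A criterion $C$ is weakly recursive if and only if every nonempty convex set
$\cM\subseteq\cP$ satisfies
\begin{equation}\label{eq:scal}
\cl\bigcup_{\mu\in\cM}C(\mu)
=\Big\{c: u(c)\le\sup_{\mu\in\cM}\mu(u)\text{ for all }u\in\cU\Big\}.
\end{equation}
In that case, $C(X)=\{c:u(c)\le\E u(X)\text{ for all }u\in\cU\}$.
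\end{theorem}

The proof requires three lemmas. In each of them, $C$ is weakly recursive.

\begin{lemma}\label{lem:convex}
If $u$ is compatible, then $\hat u$ is a real-valued convex function on
$\cP$.
\end{lemma}

\begin{proof}
The values are finite because $C(\mu)\ne\emptyset$ and
$\hat u(\mu)\le\mu(u)$. We first show that $u$ is lower semicontinuous. Fix
$c$. By (C3) there is $q\in(0,1)$ such that $c\in C(\rho)$ for
$\rho=(1-q)\delta_{c+\one}+q\delta_{c-\one}$. Let $p\in(0,1)$ and
$r=p(1-q)$. By substitution, $c\in C((1-p)\delta_c+p\rho)$. This measure
equals $r\delta_{c+\one}+(1-r)\sigma$, where $\sigma\in\cP$ has mean
$c-\eta\one$ and $\eta=pq/(1-r)>0$. By (C2) and substitution we may replace
$\sigma$ with $\delta_{c-\eta\one}$. Hence
$$u(c)\le r\,u(c+\one)+(1-r)\sup_{\eta>0}u(c-\eta\one).$$
Letting $p\to0$ gives $u(c)\le\sup_{\eta>0}u(c-\eta\one)$. Since $u$ is
nondecreasing, it is lower semicontinuous at $c$.

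Now let $\nu_k\in\cP(C(\mu_k))$. On $C(\sum_kp_k\nu_k)$ we have
$u\le\sum_kp_k\nu_k(u)\le\sum_kp_k\hat u(\mu_k)$. By lower semicontinuity,
this bound extends to the closure in \eqref{eq:wrec}.
\end{proof}

The next lemma is the main step. Its proof is modeled on the proof of the
Hahn--Banach theorem by minimal sublinear functionals \cite{Si}.

\begin{lemma}\label{lem:minorant}
If $v$ is compatible and $c\in\R^d$, then there is an exact utility $u$ with
$u\le v$ and $u(c)=v(c)$.
\end{lemma}

\begin{proof}
We may assume $v(c)=0$. Consider the compatible functions $u\le v$ with
$u(c)=0$. For each $y$, (C3) gives $q\in(0,1)$ with
$c\in C((1-q)\delta_{c+\one}+q\delta_y)$. All these functions therefore
satisfy $u(y)\ge-(1-q)v(c+\one)/q$, so the pointwise infimum of a chain of
them is real-valued. The infimum is also compatible, because our measures
have finite support. By Zorn's lemma there is a minimal function $u$ in this
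class. We show that it is exact.

Call $\lambda\in\cP$ \emph{good} if
$\hat u((1-p)\lambda+p\delta_c)=(1-p)\hat u(\lambda)$ for all $p\in(0,1)$.
For a good $\lambda$ and a fixed $p$, define
$$\tilde u(y)=\frac{\hat u((1-p)\lambda+p\delta_y)-(1-p)\hat u(\lambda)}{p}.$$
Then $\tilde u(c)=0$, and $\tilde u\le u$ by Lemma \ref{lem:convex}. If
$x\in C(\mu)$, then substitution and Lemma \ref{lem:convex} give
$$\hat u((1-p)\lambda+p\delta_x)\le\hat u((1-p)\lambda+p\mu)
\le\int\hat u((1-p)\lambda+p\delta_y)\,\mu(dy).$$
Thus $\tilde u$ is compatible, and minimality forces $\tilde u=u$. In other
words, every good $\lambda$ satisfies
\begin{equation}\label{eq:good}
\hat u((1-p)\lambda+p\delta_y)=(1-p)\hat u(\lambda)+p\,u(y)
\quad\text{for all }y\in\R^d,\ p\in(0,1).
\end{equation}

The measure $\delta_c$ is good. Now let $\lambda$ be arbitrary and let
$x\in C(\lambda)$. Substitution, followed by \eqref{eq:good} for $\delta_c$,
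gives
$$\hat u((1-p)\lambda+p\delta_c)\ge\hat u((1-p)\delta_x+p\delta_c)
=(1-p)u(x).$$
The supremum of the right side over $x$ is $(1-p)\hat u(\lambda)$, and the
opposite inequality holds by convexity. So every $\lambda$ is good.
Induction on the size of the support in \eqref{eq:good} now yields
$\hat u(\mu)=\mu(u)$ for all $\mu$.
\end{proof}

It remains to construct enough compatible functions. We use a value function
of the kind that occurs in gambling theory \cite{DS}.

\begin{lemma}\label{lem:sep}
Let $\cM\subseteq\cP$ be nonempty and convex, let
$S=\bigcup_{\mu\in\cM}C(\mu)$, and let $c\notin\cl S$. Then there is a
compatible $v$ with $v=0$ on $S$ and $v(c)>0$.
\end{lemma}

\begin{proof}
By substitution and the convexity of $\cM$,
\begin{equation}\label{eq:stable}
C(\rho)\subseteq S\quad\text{for all }\rho\in\cP(S).
\end{equation}
Put $g=0$ on $S$ and $g(x)=1+|x|$ elsewhere, and define
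$$v(x)=\inf\{\mu(g):\mu\in\cP,\ x\in C(\mu)\}.$$
Then $0\le v\le g$. If $x\in C(\sum_kp_k\delta_{y_k})$ and
$y_k\in C(\mu_k)$, then $x\in C(\sum_kp_k\mu_k)$, and so
$v(x)\le\sum_kp_k\mu_k(g)$. Taking the infimum over each $\mu_k$ shows that
$v$ is compatible.

Suppose that $v(c)=0$. Fix $a\in S$ and $\eta>0$. By (C3) there is
$q\in(0,1)$ with $c-\eta\one\in C((1-q)\delta_c+q\delta_{a-\one})$. Choose
$\mu$ with $c\in C(\mu)$ and $(1+|a|)\mu(g)\le q$. Let $\mu'$ and $\mu''$ be
its restrictions to $S$ and to the complement of $S$. Substitution gives
$$c-\eta\one\in C((1-q)\mu'+\sigma),\qquad
\sigma=(1-q)\mu''+q\delta_{a-\one}.$$
Since $\int|x-a|\,d\mu''\le(1+|a|)\mu(g)\le q$, we have
$\int(x-a)\,d\sigma\le0$. So the normalization of $\sigma$ has mean at most
$a$. By (C1), (C2) and substitution, we may replace $\sigma$ with an equal
mass at $a$. The resulting measure lies in $\cP(S)$, so $c-\eta\one\in S$ by
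\eqref{eq:stable}. As $\eta$ was arbitrary, this contradicts
$c\notin\cl S$.
\end{proof}

We can now complete the proof of the theorem.

\begin{proof}[Proof of Theorem \ref{thm:scal}]
Let $C$ be weakly recursive, and let $S$ be as in Lemma \ref{lem:sep}. Each
$u\in\cU$ is continuous and satisfies $\sup_Su=\sup_\cM\mu(u)$. This gives
the inclusion from left to right in \eqref{eq:scal}. If $c\notin\cl S$, take
$v$ from Lemma \ref{lem:sep} and then $u$ from Lemma \ref{lem:minorant}. We
obtain
$$\sup_{\mu\in\cM}\mu(u)=\sup_Su\le0<u(c),$$
which proves the other inclusion.

Conversely, assume \eqref{eq:scal}, and let $\mu=\sum_kp_k\mu_k$. The set
$\cM=\{\sum_kp_k\nu_k:\nu_k\in\cP(C(\mu_k))\}$ is convex. For $u\in\cU$ we
have $\sup_{\nu\in\cM}\nu(u)=\sum_kp_k\hat u(\mu_k)=\mu(u)$. Applying
\eqref{eq:scal} to $\cM$ and to $\{\mu\}$ gives \eqref{eq:wrec}.
\end{proof}

\section{Classification by Curvature}

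We next determine which families of utilities occur, within the following
class of criteria.

\begin{definition}\label{def:reg}
Let $Q\supseteq\R^d_+$ be a closed convex cone that contains no line, and
put $W=\setint Q^+$. A criterion is \emph{regular}, with ordering cone $Q$,
if it has the following properties.
\begin{enumerate}
\item[(R1)] We have $C(\delta_x)=x-Q$ for all $x$.
\item[(R2)] For all $x,h\in\R^d$ and $\eta>0$, we have
$x-t\eta\one\in C(\frac12\delta_{x+th}+\frac12\delta_{x-th})$ for all
sufficiently small $t>0$.
\item[(R3)] Suppose that $X'-X$ takes values in $Q$ and is not identically
zero. Then for all $c\in C(X)$ and $z\in W$, the set $C(X')$ contains a
segment $[c,c+h]$ with $\ip{z}{h}>0$.
\end{enumerate}
\end{definition}

These conditions correspond to three assumptions of \cite{BL}: an ordering
cone, differentiable utility, and strictly increasing utility. Condition
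(R2) says that a small fair risk costs nothing to first order. Condition
(R3) says that a strict improvement of $X$ allows every point of $C(X)$ to
be improved at any price $z\in W$. The cone $Q$ describes the investor, and
need not be related to the cones $K_t$.

\begin{definition}\label{def:field}
A \emph{utility field} for $Q$ is a family $\cB$ of differentiable concave
functions on $\R^d$, closed under positive multiples and the addition of
constants, such that
\begin{enumerate}
\item $\nabla u(x)\in W$ for all $u\in\cB$ and $x\in\R^d$;
\item for each $x\in\R^d$ and $z\in W$, exactly one member of $\cB$ has
value $0$ and gradient $z$ at $x$. We denote it by $u_{x,z}$.
\end{enumerate}
The field has \emph{nonnegative cross-curvature} if $z\mapsto u_{x,z}(y)$ is
convex on $W$ for all $x,y$. It is \emph{flat} if all these maps are linear.
\end{definition}

To explain the name, put $b(x,w)=u_{0,w}(x)$. The condition says that
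$b(y,w_s)-b(x,w_s)$ is convex in $s$ whenever $\nabla_xb(x,w_s)$ is affine
in $s$. Suppose that $b$ is $C^4$ and satisfies the usual nondegeneracy,
twist and domain convexity hypotheses of optimal transport. Then the
condition is equivalent to nonnegativity of the cross-curvature tensor of
the cost $-b$; see \cite[Theorem 2.10]{KM} and \cite[Theorem 2.4]{LTV}. Our
proofs do not use this equivalence.

\begin{theorem}\label{thm:main}
Let $Q$ be as in Definition \ref{def:reg}. The formula
$$C_\cB(\mu)=\{c:u(c)\le\mu(u)\text{ for all }u\in\cB\}$$
defines a bijection from the utility fields for $Q$ with nonnegative
cross-curvature onto the regular recursive criteria with ordering cone $Q$.
The field $\cB$ consists of the exact utilities of $C_\cB$ whose gradients
lie in $W$. Moreover, every regular weakly recursive criterion is recursive.
\end{theorem}

We divide the proof into three lemmas, which share one observation. For
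$z\in W$ there is $\gamma>0$ with $\ip{z}{k}\ge\gamma|k|$ on $Q$. So if $u$
is concave and has a gradient in $W$ at some point, then
\begin{equation}\label{eq:compact}
\{c\in m-Q:u(c)\ge r\}\text{ is compact for all }m\in\R^d,\ r\in\R .
\end{equation}
Under (C2) and (R1) we have $C(\mu)\subseteq\bar\mu-Q$, so such a function
attains its maximum on $C(\mu)$.

\begin{lemma}\label{lem:rigid}
Let $C$ be regular, and let $u$ be an exact utility. Then $u$ is
continuously differentiable, with gradients in $Q^+$. If $\nabla u(x)\in W$
for some $x$, then
\begin{enumerate}
\item[(a)] $u-u(x)\le v-v(x)$ for every compatible $v$ that is
differentiable at $x$ with $\nabla v(x)=\nabla u(x)$;
\item[(b)] $\nabla u(y)\in W$ for every $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (R2), the directional derivatives of $u$ satisfy
$u'(x;h)+u'(x;-h)\ge2\eta\,u'(x;-\one)$ for every $\eta>0$. The left side is
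therefore nonnegative, and by concavity it is zero. Hence $u'(x;\cdot)$ is
linear, and $u$ is continuously differentiable
\cite[Theorem 25.2, Corollary 25.5.1]{Ro}. By (R1), $u$ is nondecreasing in
the directions of $Q$, so its gradients lie in $Q^+$.

Now let $z=\nabla u(x)\in W$, and normalize $u(x)=0$. Fix $y$, put
$\mu_p=(1-p)\delta_x+p\delta_y$, and let $c_p$ maximize $u$ on $C(\mu_p)$.
Then $u(c_p)=p\,u(y)$, and $c_p=x+p(y-x)-k_p$ with $k_p\in Q$. Concavity
gives
$$p\,u(y)\le\ip{z}{c_p-x}=p\ip{z}{y-x}-\ip{z}{k_p}.$$
It follows that $k_p=O(p)$, so $c_p-x=O(p)$ as $p\to0$.

For (a), normalize $v(x)=0$. Since $u$ and $v$ have the same gradient at
$x$,
$$p\,v(y)\ge v(c_p)=u(c_p)+o(p)=p\,u(y)+o(p).$$
Dividing by $p$ gives $v(y)\ge u(y)$.

For (b), suppose that $\nabla u(y)\notin W$. Then
$\ip{\nabla u(y)}{k}=0$ for some nonzero $k\in Q$. Concavity and
monotonicity give $u(y+k)=u(y)$. Hence
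$\mu_p'=(1-p)\delta_x+p\delta_{y+k}$ satisfies $\mu'_p(u)=u(c_p)$. For small
$p$ we have $\nabla u(c_p)\in W$. By (R3), $C(\mu'_p)$ then contains a
segment $[c_p,c_p+h]$ with $\ip{\nabla u(c_p)}{h}>0$. Somewhere on this
segment $u>\mu'_p(u)$, which contradicts exactness.
\end{proof}

\begin{lemma}\label{lem:nec}
Let $C$ be regular and weakly recursive, and let $\cB$ be the set of exact
utilities whose gradients lie in $W$. Then $\cB$ is a utility field with
nonnegative cross-curvature. If $\cM\subseteq\cP$ is nonempty and convex,
and $\sup_\cM\mu(u_0)<\infty$ for some $u_0\in\cB$, then \eqref{eq:scal}
holds with $\cB$ in place of $\cU$. In particular, $C=C_\cB$.
\end{lemma}

\begin{proof}
Fix $x$ and $z\in W$. The function $\ip{z}{\cdot-x}$ is compatible, because
$C(\mu)\subseteq\bar\mu-Q$. Lemma \ref{lem:minorant} gives an exact utility
that touches it from below at $x$, and so has value $0$ and gradient $z$
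there. This utility belongs to $\cB$ by Lemma \ref{lem:rigid}(b), and it is
unique by Lemma \ref{lem:rigid}(a). Thus $\cB$ is a utility field.

For $z,z'\in W$ and $s\in(0,1)$, the function $(1-s)u_{x,z}+su_{x,z'}$ is
compatible and has gradient $(1-s)z+sz'$ at $x$. Lemma \ref{lem:rigid}(a)
gives
$$u_{x,(1-s)z+sz'}\le(1-s)u_{x,z}+s\,u_{x,z'},$$
which is nonnegative cross-curvature.

Finally, let $c$ lie outside the left side of \eqref{eq:scal}. Theorem
\ref{thm:scal} gives $u\in\cU$ with $u(c)>\sup_\cM\mu(u)$. For small
$\varepsilon>0$, the compatible function $v=u+\varepsilon u_0$ satisfies the
same strict inequality, and $z=\nabla v(c)$ lies in $W$. By Lemma
\ref{lem:rigid}(a), $u_{c,z}\le v-v(c)$. Therefore
$\sup_\cM\mu(u_{c,z})<0=u_{c,z}(c)$.
\end{proof}

We turn to the converse. The exactness statement in the next lemma is a
counterpart of the theorem of Figalli, Kim and McCann \cite{FKM} that
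nonnegative cross-curvature makes averages of $b$-convex functions
$b$-convex.

\begin{lemma}\label{lem:suff}
If $\cB$ is a utility field for $Q$ with nonnegative cross-curvature, then
$C=C_\cB$ is a regular recursive criterion with ordering cone $Q$, and every
member of $\cB$ is exact.
\end{lemma}

\begin{proof}
For each $x$, every member of $\cB$ differs from some $u_{x,z}$ by a
constant. In particular, $x\in C(\mu)$ if and only if $\mu(u_{x,z})\ge0$ for
all $z\in W$. Concavity gives
\begin{equation}\label{eq:tangent}
u_{x,z}(y)\le\ip{z}{y-x}.
\end{equation}
Define the convex set
$$H(x,\mu)=\{h:\ip{z}{h}\le\mu(u_{x,z})\text{ for all }z\in W\}.$$
It contains $0$ exactly when $x\in C(\mu)$. We claim that
\begin{equation}\label{eq:H}
x+H(x,\mu)\subseteq C(\mu),\qquad
\max_{h\in H(x,\mu)}\ip{z}{h}=\mu(u_{x,z})\quad(z\in W).
\end{equation}
The inclusion follows from \eqref{eq:tangent}. For the equality, note that
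$z\mapsto\mu(u_{x,z})$ is finite, convex and positively homogeneous on the
open cone $W$. Any subgradient at $z$ therefore lies in $H(x,\mu)$ and
attains the stated value.

\emph{Step 1: $C$ is a regular criterion.} The members of $\cB$ are
continuous and strictly increasing in every nonzero direction of $Q$. So
$C(\mu)$ is closed, (C1) holds, and $x-Q\subseteq C(\delta_x)$. If
$c\in C(\mu)$, then \eqref{eq:tangent} gives $\ip{z}{\bar\mu-c}\ge0$ for all
$z\in W$, and so $c\in\bar\mu-Q$. This proves (R1) and (C2).

If $h\in H(x,\delta_y)$, then $ph\in H(x,(1-p)\delta_x+p\delta_y)$. Since
$ph\ge-\eta\one$ for small $p$, (C3) follows from \eqref{eq:H}.

For (R2), let $\sigma_t=\frac12\delta_{x+th}+\frac12\delta_{x-th}$.
Differentiability gives $\sigma_t(u_{x,z})=o(t)$ for each $z\in W$. Fix
$z_0\in W$, and choose $g_t\in H(x,\sigma_t)$ with
$\ip{z_0}{g_t}=\sigma_t(u_{x,z_0})$. Then $\ip{z-z_0}{g_t}\le o(t)$ for each
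$z\in W$. Taking $z=z_0\pm\varepsilon e^i$, with $\varepsilon$ small and
fixed, shows that $g_t=o(t)$. As $x+g_t\in C(\sigma_t)$, we obtain (R2).

In the situation of (R3), let $\mu'$ be the law of $X'$. Then
$0\in H(c,\mu')$ and $\mu'(u_{c,z})>\E u_{c,z}(X)\ge0$. The required segment
is given by \eqref{eq:H}.

\emph{Step 2: exactness.} For $u\in\cB$ and $y\in C(\mu)$, we claim that
\begin{equation}\label{eq:local}
y\text{ maximizes }u\text{ on }y+H(y,\mu)\implies u(y)=\mu(u).
\end{equation}
By \eqref{eq:H} there is $h\in H(y,\mu)$ with
$\ip{\nabla u(y)}{h}=\mu(u)-u(y)\ge0$. The set $H(y,\mu)$ contains $th$ for
$0\le t\le1$, so maximality forces $\ip{\nabla u(y)}{h}\le0$. This proves
the claim. Applying it to a maximizer of $u$ on $C(\mu)$ shows that $u$ is
exact.

\emph{Step 3: the recursion.} Let $\mu=\sum_kp_k\mu_k$. If $y_k\in C(\mu_k)$
and $c\in C(\sum_kp_k\delta_{y_k})$, then
$u(c)\le\sum_kp_ku(y_k)\le\mu(u)$ for all $u\in\cB$. This is one inclusion
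in \eqref{eq:rec}.

For the other, let $c\in C(\mu)$. Put $Y=\prod_kC(\mu_k)$ and
$$\Lambda(y,z)=\sum_kp_k\,u_{c,z}(y_k),\qquad y=(y_k)_k,\ z\in W.$$
This function is concave and continuous in $y$, and convex and continuous in
$z$. We must find $y\in Y$ with $\Lambda(y,z)\ge0$ for all $z\in W$. Each
term of $\Lambda(\cdot,z)$ is bounded above on $Y$, so by
\eqref{eq:compact} its upper level sets in $Y$ are compact.

Let $D\subseteq W$ be nonempty, compact and convex. The function
$\min_{z\in D}\Lambda(\cdot,z)$ attains its maximum $m$ on $Y$ at some point
$y$. Although $Y$ need not be convex, the set
$Y'=\prod_k(y_k+H(y_k,\mu_k))$ is convex and satisfies $y\in Y'\subseteq Y$.
The minimax theorem \cite{Sion} on $Y'\times D$ gives $z^*\in D$ with
$$\Lambda(y',z^*)\le m\le\Lambda(y,z^*)\quad\text{for all }y'\in Y'.$$
Varying one component of $y'$ at a time, we see that $y_k$ maximizes
$u_{c,z^*}$ on $y_k+H(y_k,\mu_k)$. By \eqref{eq:local},
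$$m=\Lambda(y,z^*)=\sum_kp_k\,\mu_k(u_{c,z^*})=\mu(u_{c,z^*})\ge0 .$$
Thus the compact set $\{y\in Y:\Lambda(y,z)\ge0\text{ for all }z\in D\}$ is
nonempty. Letting $D$ increase to $W$ and intersecting these sets gives the
required point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:suff}, the map $\cB\mapsto C_\cB$ takes values in the
regular recursive criteria. By Lemma \ref{lem:nec}, its range contains every
regular weakly recursive criterion. Finally, Lemma \ref{lem:suff} shows that
$\cB$ is contained in the field that Lemma \ref{lem:nec} associates with
$C_\cB$. Both fields have exactly one member for each value and gradient at
the origin, so they coincide. This identifies the inverse map.
\end{proof}

The curvature can be seen in the premium for a small risk. Let
$X_t=x+t\xi$ with $\E\xi=0$, let $z\in W$, and suppose that $u_{x,z}$ is
twice differentiable at $x$. Then
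\begin{equation}\label{eq:AP}
\max_{c\in C(X_t)}\ip{z}{c-x}
=\frac{t^2}{2}\,\E\ip{\xi}{\nabla^2u_{x,z}(x)\xi}+o(t^2).
\end{equation}
The lower bound is \eqref{eq:H}. Since $C(X_t)\subseteq x-Q$, it forces a
maximizer $c$ to satisfy $c-x=O(t^2)$. The upper bound then follows from
$u_{x,z}(c)\le\E u_{x,z}(X_t)$. Formula \eqref{eq:AP} is a set-valued
version of the Arrow--Pratt approximation. Its left side is a support
function, so the coefficient of $t^2$ must be convex in $z$.

Part of Theorem \ref{thm:main} holds without regularity. For any weakly
recursive criterion, apply Lemma \ref{lem:minorant} to a convex combination
of two exact utilities. The result is that the cost $(u,x)\mapsto-u(x)$ on
$\cU\times\R^d$ has nonnegative cross-curvature in the sense of
\cite[Definition 1.1]{LTV}.

We can now locate the model of \cite{BL} in the classification. Call a
regular criterion \emph{vector-valued} if every $C(\mu)$ has the form $c-Q$.
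Call $Q$ \emph{indecomposable} if $Q^+$ is not the sum of two nonzero cones
lying in complementary subspaces.

\begin{corollary}\label{cor:flat}
Let $C=C_\cB$ be a regular recursive criterion with ordering cone $Q$.
\begin{enumerate}
\item[(a)] $C$ is vector-valued if and only if $\cB$ is flat.
\item[(b)] If $Q=\R^d_+$, this holds if and only if $C$ has the form
\eqref{eq:BL} with differentiable, concave, strictly increasing functions
$u_i:\R\to\R$.
\item[(c)] If $d\ge2$ and $Q$ is polyhedral and indecomposable, it holds if
and only if $C(X)=\E X-Q$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $C(\mu)=c-Q=C(\delta_c)$, then exactness gives $\mu(u)=u(c)$ for all
$u\in\cB$. So if $C$ is vector-valued, sums of members of $\cB$ are exact
and belong to $\cB$. Hence $u_{x,z+z'}=u_{x,z}+u_{x,z'}$, and $\cB$ is flat.

Conversely, if $\cB$ is flat, then $u_{0,z}=\ip{z}{U(\cdot)}$ for a
continuously differentiable map $U:\R^d\to\R^d$. We then have
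$C(\mu)=\{c:\mu(U)-U(c)\in Q\}$. Fix $z\in W$, and let $c$ maximize
$u_{0,z}$ on $C(\mu)$. Exactness gives $\ip{z}{\mu(U)-U(c)}=0$, so
$U(c)=\mu(U)$ and $C(\mu)=C(\delta_c)=c-Q$. This proves (a).

In (b) and (c), the stated criteria are clearly vector-valued. Suppose that
$\cB$ is flat and $Q$ is polyhedral. By Definition \ref{def:field}, the
matrix $M(x)=DU(x)^\top$ maps $W$ onto $W$, so it permutes the finitely many
extreme rays of $Q^+$. Since $M$ is continuous and $M(0)=I$, it preserves
each of them. If $Q=\R^d_+$, then $M(x)$ is diagonal with positive diagonal
entries. Thus $U_i(x)=u_i(x_i)$ with $u_i'>0$, and $U_i$ is concave as a
limit of members of $\cB$. This proves (b).

In (c), the extreme rays of $Q^+$ span $\R^d$ and lie in eigenspaces of
$M(x)$. Two distinct eigenvalues would decompose $Q^+$, so
$M(x)=\lambda(x)I$. Again $U_i(x)=u_i(x_i)$, and now
$u_i'(x_i)=\lambda(x)$ for every $i$. Since $d\ge2$, $\lambda$ is constant.
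Hence $U(x)=x$.
\end{proof}

Part (c) applies, for instance, to the solvency cone of three currencies
with a common rate $\pi^{ij}=\pi>1$ for $i\ne j$, whose polar is a cone over
a hexagon. With this ordering, every regular recursive criterion other than
the risk-neutral one requires sets that are not translates of $-Q$.

\section{Duality in Portfolio Optimization}

We now return to problem \eqref{prob:P}. For $u\in\cU$, put
$$u^*(z)=\sup_{x\in\R^d}\{u(x)-\ip{z}{x}\},\qquad
J(u)=\sup_{X\in x_0+\Xi+A_T}\E u(X).$$
Both may equal $+\infty$. The dual objective is the set
$$h(Z,u)=\big\{c:u(c)\le\ip{Z_0}{x_0}+\E\ip{Z_T}{\Xi}+\E u^*(Z_T)\big\},
\qquad Z\in\cZ.$$

\begin{theorem}\label{thm:dual}
Let $C$ be a weakly recursive criterion. Then strong duality holds in every
finite market:
$$\cl V=\bigcap_{u\in\cU}\ \bigcap_{Z\in\cZ}h(Z,u).$$
If $C=C_\cB$ is also regular and $J(u_0)<\infty$ for some $u_0\in\cB$, then
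$$\cl V=\bigcap_{w\in W}\ \bigcap_{Z\in\cZ}h(Z,u_{0,w}).$$
\end{theorem}

\begin{proof}
Let $\cM$ be the convex hull of the laws of the feasible positions. Suppose
that the $X_k$ are feasible and have laws $\mu_k$. Then $\sum_kp_kX_k$ is
feasible. Since $C$ is represented by concave utilities, we also have
$C(\sum_kp_k\mu_k)\subseteq C(\sum_kp_kX_k)$. Hence
$V=\bigcup_{\mu\in\cM}C(\mu)$, and Theorem \ref{thm:scal} gives
$$\cl V=\{c:u(c)\le J(u)\text{ for all }u\in\cU\}.$$
Under the additional hypotheses, Lemma \ref{lem:nec} allows us to use only
the functions $u_{0,w}$ with $w\in W$.

The map $X\mapsto\E u(X)$ is finite and concave on a finite-dimensional
space. Fenchel's theorem \cite[Theorem 31.1]{Ro} and \eqref{eq:polar}
therefore give
$$J(u)=\inf_{Z\in\cZ}\big\{\E\ip{Z_T}{x_0+\Xi}+\E u^*(Z_T)\big\}.$$
Since $\E Z_T=Z_0$, the result follows.
\end{proof}

In the regular case, the dual variables are a pricing process and a weight
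$w\in\R^d$, as they are in \cite{BL}. For the criterion \eqref{eq:BL}, the
functions $u_{0,w}$ are weighted sums of the $u_i$, up to constants. We then
obtain the duality of \cite{BL}, expressed in units of the assets.

\section{Examples}

Our first example shows that the recursion is a real restriction on a family
of utilities.

\begin{example}\label{ex:fail}
The example in \cite{BL} has two assets, with utilities $-e^{-x_1}$ and
$-e^{-x_2}$. Add a third utility $-e^{-x_1-x_2}$ for the total holding, and
let $C(X)$ be the set of $c$ with $u(c)\le\E u(X)$ for all three. Take
$$\mu_1=\delta_0,\qquad
\mu_2=\tfrac12\delta_{(1,-1)}+\tfrac12\delta_{(-1,1)},\qquad s=\cosh1 .$$
The point $c=-\log(\frac{1+s}2)\one$ lies in
$C(\frac12\mu_1+\frac12\mu_2)$. However, any $y\in C(\mu_1)$ and
$y'\in C(\mu_2)$ satisfy
$$\tfrac12e^{-y_1-y_2}+\tfrac12e^{-y_1'-y_2'}\ge\frac{1+s^2}{2}
>\Big(\frac{1+s}{2}\Big)^2=e^{-c_1-c_2}.$$
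So $c\notin C(\frac12\delta_y+\frac12\delta_{y'})$, and $C$ is not
recursive.
\end{example}

Dependence between assets can nevertheless be taken into account without
losing the recursion, by giving the field positive curvature.

\begin{example}
Let $u_1,\dots,u_d:\R\to\R$ be differentiable, concave and strictly
increasing, and let $\kappa>0$. Let $\cB$ consist of the concave functions
$$x\mapsto a-\frac m\kappa\log\sum_i\rho_i\,e^{-\kappa u_i(x_i)},$$
where $a\in\R$, $m>0$, and $\rho$ is a strictly positive probability vector.
This is a utility field for $\R^d_+$. Indeed, put $\zeta_i=z_i/u_i'(x_i)$.
Matching the value and gradient at $x$ gives the unique solution
$$u_{x,z}(y)=\frac{\alpha}{\kappa}\log\frac{\alpha}{\beta},\qquad
\alpha=\sum_i\zeta_i,\qquad
\beta=\sum_i\zeta_i\,e^{\kappa(u_i(x_i)-u_i(y_i))}.$$
Both $\alpha$ and $\beta$ are linear in $z$, and
$\alpha\log(\alpha/\beta)$ is jointly convex. So the field has nonnegative
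cross-curvature. Up to a change of variables and a scale parameter, it comes
from the transport cost of Pal and Wong \cite{PW}, whose curvature is
studied in \cite{KZ}. By Theorem \ref{thm:main},
$$C_\kappa(X)=\Big\{c:\E\log\sum_i\rho_i\,
e^{\kappa(u_i(c_i)-u_i(X_i))}\le0
\text{ for all probability vectors }\rho\Big\}$$
is a regular recursive criterion. It satisfies Bellman's equation and strong
duality in every finite market.

Take $d=2$ and $u_i(x)=-e^{-x}$, and let $X_1$ and $X_2$ have the same law.
Let $c^0$ be the greatest element of the set \eqref{eq:BL}. If $X_1=X_2$,
then $c^0\in C_\kappa(X)$. Otherwise, strict concavity of the logarithm with
$\rho=(\frac12,\frac12)$ gives $c^0\notin C_\kappa(X)$. Thus $C_\kappa$
distinguishes portfolios with the same marginal laws.
\end{example}

Finally, regular recursive criteria are plentiful for every ordering cone.

\begin{example}
Let $Q$ be as in Definition \ref{def:reg}, and let $f:\R^d\to\R$ be any
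differentiable concave function with gradients in $W$. Let $\cB$ consist of
the functions $a+\lambda f+\ip{\zeta}{\cdot}$, where $a\in\R$, $\lambda>0$,
and $\zeta$ lies on the boundary of $Q^+$. For $z\in W$, the ray
$z-\lambda\nabla f(x)$, $\lambda>0$, meets this boundary exactly once, at
$$\lambda_x(z)=\max\{\lambda:z-\lambda\nabla f(x)\in Q^+\}.$$
So $\cB$ is a utility field, and
$$u_{x,z}(y)=\ip{z}{y-x}
-\lambda_x(z)\big[f(x)+\ip{\nabla f(x)}{y-x}-f(y)\big].$$
The bracket is nonnegative and $\lambda_x$ is concave, so the
cross-curvature is nonnegative. The resulting regular recursive criterion is
$$C(X)=\{c\in\E X-Q: f(c)\le\E f(X)\}.$$
In particular, every such $f$ is an exact utility of some regular recursive
criterion. Bellman's principle places no further condition on an individual
utility. It constrains only how the utilities vary with their gradients.
\end{example}

\end{document}
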